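# An Exact Girth Threshold for the Cycle Counting Power of Precomputed Distance Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

ESC-GNN (Yan et al., KDD 2024) replaces message passing inside subgraphs by precomputed histograms of distances to a root edge. It is known to count cycles of length at most four. Most rings in molecules are longer, but most molecules also contain no ring that short. We therefore ask which cycles the model counts on graphs of girth at least $g$. Given enough hops, it counts exactly those of length at most $2\lceil g/2\rceil$. In particular, at girth five it counts 5-cycles and 6-cycles, and no longer ones. The impossibility holds at every depth and radius, already for maximum degree four. For maximum degree ten, it survives the addition of resistance distance and global attention. With connected $k$-tuples and $m$-tuples in place of edges, the threshold becomes $k+m+2\lceil g/2\rceil-4$ for all large $g$. Each such embedding thus reaches, asymptotically, at most half the cycle length that a node-rooted subgraph GNN reaches.

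## 1 Introduction

Message passing neural networks (MPNNs) cannot count cycles [2]. Subgraph GNNs count some of them, at the price of running a network on many overlapping subgraphs. Yan et al. [1] argued that the extra power comes from the distances to the root. Their model, ESC-GNN, records these distances once, as histograms attached to edges, and then runs a single MPNN.

They proved that ESC-GNN counts 3-cycles and 4-cycles, and showed that the embedding of an edge need not determine the number of 5-cycles through it. This leaves their motivating example, the benzene ring, without a guarantee. It also leaves the role of distance unclear, since a 4-cycle can be recognized from adjacency alone.

Their dataset statistics suggest a different question. A ZINC graph has on average 0.080 cycles of length three or four, and an OGBG-HIV graph has 0.064 [1, appendix]. By Markov's inequality, more than 91% of the graphs in each dataset have girth at least five. **What do distance histograms count when short cycles are absent?**

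One might expect a large gain. Short geodesics are then unique, and a deep network can combine long-range distances from many roots. We show that the first effect accounts for the whole gain. Our contributions are the following.

(1) For every girth, every hop radius and every degree bound of at least four, we determine exactly which cycles and paths ESC-GNN counts. We also show that the threshold can change at degree three.

(2) We prove that resistance distance and distance-based global attention do not raise the threshold, even on graphs of bounded degree.

(3) We extend the embedding to larger connected tuples. At large girth, each additional node raises the threshold by exactly one.

## 2 Related Works

### 2.1 Counting power of GNNs

Exact cycle thresholds have mostly been studied over the class of all graphs. The 3-WL test counts cycles up to length seven and no further [3, 4]. Homomorphism counts characterize subgraph GNNs [5] and spectral invariant GNNs [6]. I²-GNN [7] and distance-restricted Folklore GNNs [8] count 6-cycles, but keep hidden states for tuples of nodes.

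Girth plays a larger role in coding theory, where rooted message passing is used to count cycles shorter than $2g$ [9]. We know of no earlier girth-dependent threshold for distance embeddings.

### 2.2 Structural encodings

GD-WL [10] models graph transformers that use shortest path and resistance distances. Flora et al. [11] study the limits of resistance-based refinement. Marey and Laclau [12] use shortest cycles through an edge as an edge feature.

### 2.3 Techniques

Our counterexamples have a movable twist, as in Cai, Fürer and Immerman [13]. The splitting of a double cover into symmetric and signed parts is standard [14], as is inversion over coincidence patterns [15]. The new ingredient is a system of branched detours that hides the twist from distances without lowering the girth.

## 3 Preliminaries

Graphs are finite, simple and unattributed, and $d$ is the shortest path distance. The *girth* is the length of a shortest cycle. Let $\mathcal G(g,\Delta)$ be the class of graphs with girth at least $g$ and maximum degree at most $\Delta$, where $\Delta=\infty$ is allowed. An $\ell$-cycle or $\ell$-path has $\ell$ edges and is counted as a subgraph.

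Fix a radius $1\le h\le\infty$. The subgraph rooted at an ordered edge $(u,v)$ is induced by the nodes within distance $h$ of $u$ or $v$. For $h=\infty$ it is the component of the root. The ESC-GNN embedding $s_{uv}$ consists of three histograms over this subgraph:

- the degrees within the subgraph;
- the node labels $(d(x,u),d(x,v))$;
- the labels $(d(x,u),d(x,v),d(y,u),d(y,v))$ of ordered edges $(x,y)$.

We record the two coordinates of a node label jointly, as the proofs in [1] do. Starting from a constant color, define

$$c_{i+1}(v)=\Big(c_i(v),\ \{\!\{(c_i(u),s_{uv},s_{vu}):u\in N(v)\}\!\}\Big).$$

Two graphs are *equivalent* if their color multisets agree for every $i$. Equivalent graphs receive the same output from every ESC-GNN, and injective layers separate any other pair [16].

**Definition 3.1.** A model *counts* a substructure on a class of graphs if any two equivalent graphs in the class contain equally many copies of it.

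This is the notion of [1, 2], restricted to a class. All proofs are in the appendix.

## 4 Counting Power of ESC-GNN at a Given Girth

### 4.1 The threshold

**Theorem 4.1.** Let $\ell\ge g\ge3$, $1\le h\le\infty$ and $4\le\Delta\le\infty$. ESC-GNN with radius $h$ counts $\ell$-cycles on $\mathcal G(g,\Delta)$ if and only if

$$\ell\le\min\{2h+2,\ 2\lceil g/2\rceil\}.$$

The same holds for $\ell$-paths. In this range, the number of $\ell$-cycles through an edge $uv$ is a linear function of $s_{uv}$.

Thus a linear readout already counts every cycle length that a network of any depth can count. Radii beyond $\lceil g/2\rceil-1$ add no further lengths.

**Application to molecules.** The proof gives explicit formulas.

**Corollary 4.2.** Suppose the girth is at least five and $h\ge2$. The number of 5-cycles through $uv$ is the number of ordered edges labeled $(1,2,2,2)$. The number of 6-cycles through $uv$ is the number of ordered edges labeled $(2,b,c,2)$ with $b,c\in\{2,3\}$.

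The counterexamples are small. The failure for 6-cycles occurs on two triangle-free graphs with 18 nodes. The failure for 7-cycles occurs on two graphs of girth six with 35 nodes.

### 4.2 The role of the degree

The assumption $\Delta\ge4$ cannot be weakened, although degree three changes the threshold by at most a constant.

**Theorem 4.3.** If $g$ is even and $h\ge g/2$, then ESC-GNN counts $(g+1)$-cycles on $\mathcal G(g,3)$. For all $g$ and $h$, it fails to count $\ell$-cycles on $\mathcal G(g,3)$ whenever $\ell>2\lceil g/2\rceil+6$.

## 5 Counting Power of Stronger Embeddings

### 5.1 Resistance distance and attention

The experiments in [1] also use the resistance distance $R$ and, on ZINC, a transformer backbone. To model these additions, take $h=\infty$ and replace each distance in the labels by the pair $(d,R)$. Also give $c_{i+1}(v)$ the multiset

$$\{\!\{(c_i(w),d(v,w),R(v,w)):w\in V\}\!\}.$$

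We call this the *augmented model*. It refines GD-WL.

**Theorem 5.1.** For $g\ge3$ and $\Delta\ge10$, the augmented model counts $\ell$-cycles on $\mathcal G(g,\Delta)$ if and only if $\ell\le2\lceil g/2\rceil$.

The resistances here are exact, so the failure is not a matter of precision.

### 5.2 Larger tuples

Call a tuple *connected* if its entries, which may repeat, induce a connected subgraph. For $k,m\ge2$, consider all pairs of a connected $k$-tuple beginning with $(u,v)$ and a connected $m$-tuple in the same component. The model $\mathrm{ESC}(k,m)$ takes $s_{uv}$ to be the histogram of their $(k+m)\times(k+m)$ distance matrices. The case $k=m=2$ gives the distance encodings of ESC-GNN with $h=\infty$.

**Theorem 5.2.** Let $\Lambda=k+m+2\lceil g/2\rceil-4$. On $\mathcal G(g,\infty)$, the model $\mathrm{ESC}(k,m)$ counts $\ell$-cycles for every $\ell\le\Lambda$. If $g\ge8(k+m)$ or $g\le4$, it counts $\ell$-cycles for no $\ell>\Lambda$.

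**Compared with subgraph GNNs.** A node-rooted subgraph MPNN with a marked root and radius $g$ counts all cycles shorter than $2g$, by the principle used in [9]. Indeed, for $\ell<2g$, the Ihara–Bass formula [17] expresses $2\ell$ times the number of $\ell$-cycles as

$$\operatorname{tr}\begin{pmatrix}A&I-\operatorname{diag}(\deg)\\ I&0\end{pmatrix}^{\ell}+(|E|-|V|)(1+(-1)^\ell),$$

where $A$ is the adjacency matrix. Each diagonal entry is obtained by message passing from a root. By Theorem 5.2, every fixed $\mathrm{ESC}(k,m)$ stops at $g+O(1)$.

## 6 Conclusion

On graphs of girth at least $g$, ESC-GNN counts precisely the cycles that split into two edges and two paths shorter than $g/2$. This covers the five- and six-membered rings of most graphs in ZINC and OGBG-HIV. Longer cycles can be hidden from the model whatever its depth or radius.

## A The Proof of Theorem 4.1

Throughout the appendix, $D=\lceil g/2\rceil\ge2$. A *tour* of length $\ell$ is a closed walk $(x_i)_{i\in\mathbb Z_\ell}$ with $x_{i-1}\ne x_{i+1}$ for all $i$. We use two standard facts about graphs of girth at least $g$.

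**(F1)** A non-backtracking walk of length at most $D-1$ is the unique shortest path between its ends. Otherwise its union with another shortest path would contain a cycle of length at most $2D-2<g$.

**(F2)** A tour shorter than $2g$ is a cycle. A repeated node would split it into two walks, each containing a cycle.

### A.1 Short cycles and paths

**Cycle counting.** Suppose $\ell\le\min\{2h+2,2D\}$. Put $p=\lfloor(\ell-2)/2\rfloor$ and $q=\lceil(\ell-2)/2\rceil$, so that $p\le q\le\min\{h,D-1\}$. We claim that the $\ell$-cycles through $uv$ correspond bijectively to the ordered edges $(x,y)$ with

$$d(u,x)=p,\qquad d(v,y)=q,\qquad d(v,x)\ge q,\qquad d(u,y)\ge q.\tag{1}$$

Given such an edge, join $u$ to $x$ and $y$ to $v$ by the unique shortest paths. The two inequalities exclude backtracking at the junctions. We obtain a tour, which is a cycle by (F2).

Conversely, follow a cycle away from the root edge for $p$ steps from $u$ and for $q$ steps from $v$, reaching $x$ and $y$. By (F1), the two equalities hold. Both remaining distances are at least $q-1$. If one equaled $q-1$, then $x$ or $u$ would lie on the unique shortest path from $v$ to $y$, which is false.

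All edges satisfying (1) lie in the rooted subgraph. This proves the linear formula and Corollary 4.2.

**Path counting.** Color refinement determines the number of non-backtracking walks of each length. Since $\ell\le g+1$, such a walk of length $\ell$ is a path, an $\ell$-cycle, or (if $\ell=g+1$) a $g$-cycle with one extra step before or after it. If $\gamma(v)$ is the number of $g$-cycles through $v$, the last kind numbers

$$4\sum_v\gamma(v)(\deg v-1)-2\sum_v\gamma(v).$$

The colors determine $\gamma(v)$ by (1), so they determine the number of paths.

### A.2 Insufficient radius

If $\ell>2h+2$, compare $2C_\ell$ with $C_{2\ell}$. In both, every rooted subgraph is the same labeled path on $2h+2$ nodes. The graphs are equivalent, and they differ in both counts.

### A.3 The counterexample for long cycles

Let $\ell\ge2D+1$. The base graph $X$ has a cycle on $\mathbb Z_\ell$, called the *rim*. For each $i$, add a new path of length $D$ from $i$ to $i+D$, called a *detour*. Its node at $\lfloor D/2\rfloor$ steps from $i$ is the *hub* $z_i$, which cuts the detour into two *spokes*.

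Deleting the hubs leaves the rim with pendant paths. The *foot* of a non-hub node is the rim node at which its pendant path is attached. A rim node is its own foot, and hubs have no foot.

Give each rim edge $f$ a bit $t_f$, and give all other edges the bit 0. The graph $G_t$ has one copy of each hub and two copies $(x,0),(x,1)$ of every other node. We call these copies *lifts*.

- An edge $xy$ between non-hubs gives the edges $(x,b)(y,b+t_{xy})$ for $b\in\mathbb F_2$.
- An edge $xz$ at a hub $z$ gives the edges $(x,0)z$ and $(x,1)z$.

This graph is connected, has $(2D-1)\ell$ nodes, and has maximum degree four. Exchanging the two lifts of every non-hub is an automorphism $\tau$.

Exchanging only the lifts of nodes with foot $i$ toggles the bits of the two rim edges at $i$. So, up to isomorphisms that respect the projection to $X$, the graph $G_t$ depends only on the parity of $\sum_f t_f$. Let $G_0$ have all bits zero, and let $G_e$ have a single nonzero bit on the rim edge $e$.

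We compare these two graphs. **When comparing all lifts of a fixed object in $X$, we may choose $e$ to suit that object.**

**Lemma A.1.** Both graphs have girth at least $2D$. They have different numbers of $\ell$-cycles and of $\ell$-paths.

*Proof.* A cycle without hubs lies over the rim and has length at least $\ell$. Cut any other cycle at its hubs. Each piece consists of a spoke, a possibly trivial rim path, and another spoke. If the rim path is trivial, the spokes have lengths $\lfloor D/2\rfloor$ and $\lceil D/2\rceil$. Otherwise the piece has length at least $2\lfloor D/2\rfloor+1$. Every piece therefore has length at least $D$, which settles cycles with two or more hubs.

If the only hub is $z_i$, the rim path joins two distinct lifts of nodes in $\{i,i+D\}$. For lifts of the same node, it has length at least $\ell$. For lifts of different nodes, it has length at least $\min\{D,\ell-D\}=D$, and the spokes add $D$.

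Now group the $\ell$-cycles, and likewise the $\ell$-paths, by their projected edge sets. If a set omits a rim edge, choose that edge as $e$. The group is then the same in both graphs. The remaining subgraphs lie entirely over the rim, which lifts to $2C_\ell$ in $G_0$ and to $C_{2\ell}$ in $G_e$. So the cycle counts differ by 2 and the path counts by $2\ell$. ∎

A *gap* for $S\subseteq V(X)$ is an arc of $D$ rim edges such that none of its inner nodes is the foot of a node in $S$.

**Lemma A.2.** If $e$ lies in a gap for $S$, then all distances between lifts of nodes in $S$ agree in $G_0$ and $G_e$.

*Proof.* Let $x',y'$ be lifts of $x,y\in S$. Let $\delta(x,y)$ be the length of a shortest walk in $X$ from $x$ to $y$ that visits a hub. Lift its first part starting at $x'$, and its reversed second part starting at $y'$. These lifts meet, since the hub has only one copy. Hence, for every $t$, the shortest walk from $x'$ to $y'$ through a hub has length exactly $\delta(x,y)$.

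A hub-free path traverses its rim edges consecutively and in one direction, from the foot of $x$ to the foot of $y$. If it has at least $D$ rim edges, we can replace $D$ consecutive ones in its projection by a detour. Its length is then at least $\delta(x,y)$.

Thus only hub-free paths with fewer than $D$ rim edges can improve on $\delta$. Such a path cannot pass over $e$, because it would have to cross the whole gap. These paths are the same in both graphs. ∎

### A.4 The two graphs are equivalent

Fix an ordered edge $(u,v)$ of $X$. Since $\tau$ acts transitively on its lifts, they have equal embeddings within each graph. It suffices to show that the sum of these embeddings is the same in both graphs.

**Distance histograms.** Fix a target node or edge of $X$. The feet of the root lie among the ends of one rim edge, and so do the feet of the target. Removing these rim edges leaves at most two arcs, with at least $\ell-2\ge2D-1$ edges in total. One arc contains a gap. By Lemma A.2, the lifts of this target contribute equally in both graphs.

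**Degree histogram.** Fix $w\in V(X)$ and put $S=\{u,v,w\}\cup N(w)$. Distances among lifts of $S$ determine whether a lift of $w$ lies in the rooted subgraph, and its degree there. So Lemma A.2 suffices whenever $S$ has a gap.

If $w=z_j$, its neighbors have feet $j$ and $j+D$. Both arcs between these feet have at least $D$ edges. The feet of the root lie in one closed arc, so the other contains a gap.

If $w$ is not a hub, the feet of $w$ and its neighbors span at most two rim edges. The absence of a gap then forces $\ell\le2(D-1)+1+2$. Equality must hold, so $\ell=2D+1$, the root is a rim edge, and $w$ is the opposite rim node. Say $\{u,v\}=\{0,1\}$ and $w=D+1$.

In this case $w$ is at distance $D$ from the root in $X$, so its lifts contribute nothing when $h<D$. When $h\ge D$, all lifts of $w-1$ and $w+1$ lie in the rooted subgraph, because detours join these nodes to $0$ and $1$. They contribute exactly 2 to the degree of each lift of $w$. The set $S\setminus\{w-1,w+1\}$ has a gap, which handles the other contributions.

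**Message passing.** The embedding of an edge now depends only on its projection, in the same way in both graphs. A lift of $x$ has one neighbor over each neighbor of $x$, or two if $x$ is a hub. By induction, its color in every round depends only on $x$, again in the same way in both graphs. The graphs are equivalent, and Lemma A.1 completes the proof. ∎

## B The Proof of Theorem 4.3

**One more length.** Let $g=2D$, and fix the root $(u,v)$. For a node $w$ labeled $(D,D)$, let $a(w)$ and $b(w)$ count its neighbors labeled $(D-1,D)$ and $(D,D-1)$, respectively.

At this girth, non-backtracking walks of length $D$ are shortest paths. So the node opposite $uv$ on a $(2D+1)$-cycle is labeled $(D,D)$, and its two cycle neighbors have the two labels above. Conversely, by (F1) and (F2), each such choice of three nodes gives exactly one cycle. The number of these cycles through $uv$ is therefore $\sum_w a(w)b(w)$.

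No node is labeled $(D-1,D-1)$, since this would give an odd cycle shorter than $g$. Considering the predecessors of $w$ on shortest paths from $u$ and $v$, we get $a(w),b(w)\ge1$. As $a(w)+b(w)\le3$,

$$a(w)b(w)=a(w)+b(w)-1.$$

The sum of the right side over $w$ can be read from the edge and node histograms.

**The upper bound.** Put $D'=D+3$, so that $\ell\ge2D'+1$. Give each rim node $i$ a new neighbor $i^*$, and join $i^*$ to $(i+D')^*$ by a path of length $D+1$. Declare its nodes at $\lfloor D/2\rfloor$ and $\lfloor D/2\rfloor+1$ steps from $i^*$ to be hubs. Form $G_t$ as before, keeping one copy of each edge between hubs. The maximum degree is three.

Every path between hubs with a nonempty, hub-free interior has length at least $D$. A cycle with two such pieces has length at least $2D$. A cycle with just one has at least $D'$ rim edges and at least $D+1$ other edges. Hub-free cycles lie over the rim. So the girth is at least $2D$.

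Every rim arc of length $D'$ has a detour of equal length through a hub. The comparison of counts, Lemma A.2 and Section A.4 now apply with $D'$ in place of $D$. The hub case in A.4 becomes simpler, since the neighbors of a hub have only one foot. ∎

## C The Proof of Theorem 5.1

The positive part follows from Theorem 4.1. For the negative part, let $\ell\ge2D+1$. We cancel the electrical effect of each twist by a parallel network with the opposite twist.

**A unit resistor.** Take two copies of the rooted tree of depth $a$ in which the root has three children and every other internal node has four. Join corresponding leaves by disjoint paths of length $L=(4^{a-1}+2)/3$. Nodes on the same level have equal potential by symmetry, so the resistance between the roots is

$$2\sum_{j=1}^{a}\frac1{3\cdot4^{j-1}}+\frac{L}{3\cdot4^{a-1}}=1.$$

Choose $a$ so that $L\ge\ell$.

For each rim edge $f=(i,i+1)$ of $X$, attach such a resistor with roots $i$ and $i+1$. Its edges at $i+1$ get the bit $t_f+1$, and its other edges get 0. Form $G_t$ as before. The maximum degree is ten.

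Every new cycle contains a path of length $L$ and is longer than $\ell$. So the girth bound and the difference in $\ell$-cycles persist. The twist can still be moved: when exchanging lifts at $i$, also exchange them inside the resistor on $(i,i+1)$.

Give an inner node of the resistor on $f$ both ends of $f$ as feet. The feet of any edge still lie among the ends of one rim edge. Let $S$ consist of the ends of two edges, and choose $e$ in a gap for $S$. Since $D\ge2$, no node of $S$ is inside the resistor on $e$. We show that both distances agree on the lifts of $S$ in $G_0$ and $G_e$.

**Shortest path distance.** A complete crossing of a resistor is longer than $\ell$, whereas $\delta(i,i+1)\le D+1$. So a hub-free path with such a crossing cannot improve on $\delta$. The remaining paths between lifts of $S$ avoid the resistor on $e$, and the proof of Lemma A.2 applies.

**Resistance distance.** The resistance between $x'$ and $y'$ is the quadratic form of the Laplacian pseudoinverse at $\mathbf 1_{x'}-\mathbf 1_{y'}$. Split this vector into its symmetric and antisymmetric parts under $\tau$. The two subspaces are orthogonal and invariant under the Laplacian. On the symmetric one, the Laplacian does not depend on $t$.

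Antisymmetric functions vanish at hubs and are determined by their values at the nodes $(x,0)$. In these coordinates the Laplacian is a positive definite matrix $M_t$, with degrees on the diagonal and entry $-(-1)^{t_{xy}}$ for an edge $xy$. It remains to show that $(M_t^{-1})_{xy}$ does not depend on $t_e$ for non-hubs $x,y\in S$.

Let $J$ be the set of inner resistor nodes and $O$ the set of other non-hubs. Dropping the subscript $t$, block inversion gives

$$M^{-1}=\begin{pmatrix}M_{JJ}^{-1}&0\\0&0\end{pmatrix}+HK^{-1}H^{\top},$$

where

$$H=\begin{pmatrix}-M_{JJ}^{-1}M_{JO}\\ I\end{pmatrix},\qquad K=M_{OO}-M_{OJ}M_{JJ}^{-1}M_{JO}.$$

Eliminating the interior of a unit resistor replaces it by a unit edge with the same sign. The resistor on $f$ therefore contributes $+(-1)^{t_f}$ to the entry of $K$ between the ends of $f$. This cancels the entry $-(-1)^{t_f}$ of the rim edge. Hence $K$ is independent of $t$, as is $M_{JJ}$. A row of $H$ depends on $t_e$ only if its node is inside the resistor on $e$. This proves the claim.

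**Refinement.** As in A.4, edge embeddings depend only on projections. The degree histogram is now global and is the same in both graphs. For nodes $x,y$ of the base graph and a lift $x'$ of $x$, the multiset of pairs $(d(x',y'),R(x',y'))$ over the lifts $y'$ of $y$ also agrees. The induction on colors therefore covers attention. ∎

## D The Proof of Theorem 5.2

### D.1 Lengths up to $\Lambda$

We cover a tour by two connected tuples and two short geodesics. Distances need not reveal whether the geodesics intersect. The next lemma lets us avoid that situation.

**Lemma D.1.** Let $x$ be a tour of length $\ell$ in a graph of girth at least $g$. Let $P,Q\subseteq\mathbb Z_\ell$ be disjoint intervals, each with at most $D-2$ elements. If $x(P+i)$ meets $x(Q+i)$ for every $i$, then $x$ is a repetition of a shorter tour.

*Proof.* Regard $x$ as a periodic walk on $\mathbb Z$, and $P,Q$ as integer intervals. Fix a lift $y$ of $x$ to the universal covering tree. Choose $p_i\in P+i$ and $q_i\in Q+i$ with $x_{p_i}=x_{q_i}$. Let $z^i$ be the lift of $x$ with $z^i_{q_i}=y_{p_i}$.

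The nodes $z^i_{q_{i+1}}$ and $z^{i+1}_{q_{i+1}}$ cover the same node. Their distance is at most

$$|q_{i+1}-q_i|+|p_{i+1}-p_i|\le2(D-2)<g,$$

so they are equal. Thus all the $z^i$ are the same lift $z$.

For large $i$, the segments $y[p_0,p_i]$ and $z[q_0,q_i]$ are paths longer than $\ell$ with the same ends in a tree, so they coincide. Hence $x$ has period $q_0-p_0$. This is nonzero modulo $\ell$, because $P$ and $Q$ are disjoint. ∎

The *pattern* of a tour is the equivalence relation $\{(i,j):x_i=x_j\}$. Call a pattern *feasible* if it occurs in some graph of girth at least $g$. Let $N_\pi$ count the tours whose pattern contains $\pi$. By triangular inversion over feasible patterns, these numbers determine the number of tours without repeated nodes, and hence the number of cycles.

We show by induction on $\ell\le\Lambda$ that, for feasible $\pi$, the number $N_\pi$ is a linear function of $\sum_{(u,v)}s_{uv}$. The case $\ell=3$ follows from (1).

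For $\ell\ge4$, split $\mathbb Z_\ell$ into consecutive intervals $A,P,B,Q$ with

$$2\le|A|\le k,\qquad 2\le|B|\le m,\qquad 0\le|P|,|Q|\le D-2.$$

If $\pi$ is the pattern of a repeated tour, then $N_\pi$ equals the corresponding count for the shorter length. Otherwise, by Lemma D.1, we can rotate the intervals so that $\pi$ relates no position of $P$ to one of $Q$. By (F1), it relates no two positions within $P$ or within $Q$. So every required equality involves a position in $A\cup B$.

Take a tuple indexed by $A\cup B$. Require consecutive entries to be adjacent, and the entries flanking $P$ and $Q$ to be at distances $|P|+1$ and $|Q|+1$. Filling in the unique geodesics gives a closed walk. Every tour arises exactly once in this way.

A node $w$ is the $j$-th node on the unique geodesic from $x$ to $y$ exactly when $d(x,w)=j$ and $d(w,y)=d(x,y)-j$. The distance matrix of the tuple therefore decides every equality that involves a position in $A\cup B$. This includes those required by $\pi$.

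It also decides the conditions $x_{i-1}\ne x_{i+1}$. Since $|A|,|B|\ge2$, any such condition not involving $A\cup B$ lies within one geodesic and holds automatically. After padding the two tuples by repeating their last entries, $N_\pi$ is a sum of histogram entries.

### D.2 Lengths beyond $\Lambda$

Let $\ell\ge k+m+2D-3$. Consider connected node sets $U,W$ of the base graph, with at most $k$ and $m$ nodes respectively. It suffices to find, for each such pair, a rim edge $e$ for which distances among lifts of $U\cup W$ agree in $G_0$ and $G_e$. These distances also determine which lifted tuples are connected. Equivalence then follows by summing over projected tuples and applying $\tau$, as in A.4.

**The case $g\le4$.** Use $X$ itself. Here $D=2$ and $\ell>k+m$, so some rim node is not a foot of $U\cup W$. Its two rim edges form a gap.

**The case $g\ge8(k+m)$.** Add to $X$ a new path of length $D$ between every two hubs. Keep a single copy of these paths in $G_t$, and call their nodes, including the hubs, *fixed*. Pieces between hubs still have length at least $D$, so Lemma A.1 persists. Lemma A.2 holds with $\delta$ defined through fixed nodes.

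If $U$ has no fixed node, its feet lie on an arc of at most $k-1$ edges. Otherwise its non-fixed nodes lie on the spokes of a single hub $z_j$, within distance $k-1$ of it, and its feet lie in $\{j,j+D\}$. The same holds for $W$, with $m$ in place of $k$. There are three cases.

*Neither set has a fixed node.* Their two arcs leave at least $\ell-(k-1)-(m-1)\ge2D-1$ rim edges in at most two arcs. So there is a gap.

*Exactly one set, say $W$, has a fixed node.* Its feet lie in some $\{j,j+D\}$. The arc from $j$ to $j+D$ is a gap unless it has a foot of $U$ in its interior. In that event, the feet of $U$ reach at most $k-2$ edges into the complementary arc, at one end only. This leaves $\ell-D-(k-2)\ge D$ edges, which contain a gap.

*Both sets have fixed nodes.* For non-fixed $x\in U$ and $y\in W$, the new paths give $\delta(x,y)\le D+k+m-2$. A hub-free path between their lifts with $\rho\ge1$ rim edges has length at least $\rho+D-1-(k+m-2)$. It can improve on $\delta$ only if $\rho\le2(k+m-2)$.

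There are at most four pairs of feet, each with at most one arc this short. These arcs cover at most $8(k+m-2)<\ell$ edges, so we can choose $e$ outside them. Finally, a hub-free path between lifts of two nodes of the same set uses either no rim edge or at least $D$ of them. Those distances are also unaffected. ∎

## E Limitations

For maximum degree three, we determine the threshold only up to an additive constant. For general $k$ and $m$, we do not know whether $\Lambda$ is optimal when $4<g<8(k+m)$. The model $\mathrm{ESC}(k,m)$ pools all root tuples at an edge into one histogram. For $k\ge3$, our upper bound does not cover nonlinear processing of each tuple before pooling.

Theorem 5.1 uses resistances in the whole graph and does not cover resistances recomputed in truncated subgraphs. All impossibility results are worst-case statements, and we do not claim that the counterexamples are realizable molecules. The results concern expressiveness, and we report no training experiments.
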